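# Probabilistic k-Median Clustering in Unaggregated Data Streams

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Uncertain data is usually assembled from pieces. Suppose that several sources report on the same collection of entities, and that each report places some probability on one possible location of one entity. Reports on different entities are interleaved, and a report may later be corrected or withdrawn. At the end, every entity is described by a probability distribution, but the stream has never shown any of these distributions as a whole. We call such a stream *unaggregated*.

We want to cluster the entities. In the *assigned probabilistic k-median problem*, each entity, called a node, is assigned to one of $k$ centers and pays its expected distance to that center. Lammersen, Schmidt and Sohler [21] showed that the cost of all center sets can be approximated within a factor $1\pm\varepsilon$ in a data stream. Their algorithm requires each distribution to arrive in one piece and never to change.

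In this paper, we remove both requirements. What is possible then depends on whether the total probability of each node is known. If it is, for instance because all totals are 1, then one pass suffices and uncertainty costs essentially no additional space. If it is not, the cost cannot be approximated in sublinear space, and centers can be found only up to a sharp constant factor.

### 1.1 Related Work

**Uncertain Points.** Cormode and McGregor [9] introduced the assigned and unassigned versions of probabilistic clustering. Lammersen, Schmidt and Sohler [21] constructed coresets for the assigned version by sampling nodes and then compressing each sampled distribution. Their Euclidean streaming algorithm uses space $k^2d^2\varepsilon^{-4}$, up to logarithmic factors. With the metric coresets of Feldman and Langberg [12], the same two-level scheme stores about $k\varepsilon^{-2}$ nodes of about $\varepsilon^{-2}$ points each. Fichtenberger and Schmidt [13] gave a practical heuristic, and Ding and Xu [11] gave an offline approximation scheme for fixed $k$. We know of no earlier $(1+\varepsilon)$-approximation in sublinear space for interleaved nodes, even without deletions.

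**Certain Points.** Indyk [17] and Frahling and Sohler [14] studied $k$-median under insertions and deletions of points. Braverman et al. [5] achieved space $k\varepsilon^{-2}\operatorname{poly}(d\log\Delta)$ by telescoping the cost over the levels of a random grid, an idea that we use in Section 4.1. For insertion-only streams see [8], and for lower bounds on coresets and on bit complexity see [7, 25]. In all these streaming algorithms, an update contains a complete point.

**Linear Sketches.** We use the group-testing sketch of Cormode and Muthukrishnan [10], and the subsampling method of Indyk and Woodruff [18] in the recursive form of Braverman and Ostrovsky [6]. Our way of balancing accuracy against sampling rate is that of multilevel Monte Carlo [15]. Sums of norms of interleaved vectors were studied by Jayram and Woodruff [19]. It is known that some periodic and nearly periodic functions of a frequency vector have small sketches [4, 23, 24]. These works are the closest precedents for our use of arithmetic modulo one. They estimate sums of a fixed function, whereas we must recover individual distributions and minimize over centers that are revealed later.

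### 1.2 Our Contribution

Our main result (Theorem 13) is a one-pass linear sketch of
$$\tilde O(k/\varepsilon^2)\text{ bits}$$
that approximates the cost of all center sets within $1\pm\varepsilon$. It allows arbitrarily interleaved insertions and deletions of probability mass, provided that the totals are known. It works in every finite metric and in $\mathbb R^d$. The notation hides logarithmic factors and, in $\mathbb R^d$, a polynomial in $d$.

The dependence on $k$ and $\varepsilon$ equals that of [5] for certain points, and it is optimal for general metrics (Theorem 14). Even in the model of [21], it improves $k^2\varepsilon^{-4}$ to $k\varepsilon^{-2}$. The sketch is not a coreset. It answers each cost query in polynomial time, and near-optimal centers are found by enumeration.

We write the cost as the unassigned cost plus a *regret*, which is the price of choosing a node's center before the node is realized. The unassigned cost is linear in the input. The regret is caused by nodes that are spread out, and these may be hidden among a huge number of concentrated nodes. We isolate them by reading all counters modulo one: the integral probability vectors are exactly the point masses, so point masses vanish from the sketch.

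Reading modulo one also hides the precise position of a node that is almost a point mass. A stability lemma shows that the regret is insensitive to this loss. The same lemma gives the squared-error bound needed for the optimal dependence on $\varepsilon$.

Our second result concerns unknown totals. Let $\lambda$ be the worst factor by which the best support point of a distribution can be more expensive than its 1-median. In insertion-only streams, two passes find a $(\lambda+\varepsilon)$-approximate center set in space polylogarithmic in the number $n$ of nodes (Theorem 17). In every normed space, a $(\lambda-\varepsilon)$-approximation needs $\Omega(n)$ bits for any constant number of passes (Theorem 18). The threshold is thus exactly $\sqrt2$ for Euclidean spaces of unrestricted dimension and exactly $2$ for general metrics. On the line, two passes give $1+\varepsilon$, while one pass cannot beat $2$.

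## 2 Preliminaries

Let $(X,\mathrm D)$ be a metric space. Let $\mathcal X\subseteq\mathcal C\subseteq X$ be finite sets of locations and candidate centers, and put $\kappa:=|\mathcal C|$. Distances between distinct locations lie in $[1,\Delta]$. A *center set* is a nonempty set $C\subseteq\mathcal C$ with $|C|\le k$. Read-only information that depends only on the metric is not charged to the algorithm. In the *Euclidean case*, $\mathcal X$ is an integer grid $\{1,\dots,G\}^d$, and no such information is needed.

For a finitely supported measure $\nu$, define
$$f_\nu(c):=\sum_x\nu(x)\mathrm D(x,c),\qquad f_\nu(C):=\min_{c\in C}f_\nu(c),$$
$$u_\nu(C):=\sum_x\nu(x)\mathrm D(x,C),\qquad h_\nu(C):=f_\nu(C)-u_\nu(C)\ge0 .$$

**Definition 1** (Probabilistic $k$-Median)**.** The input consists of nodes $v_1,\dots,v_n$, which are nonnegative measures on $\mathcal X$. We scale all probabilities and weights so that the masses are integers. The *total* of $v_i$ is $p_i:=\sum_xv_i(x)$. The *cost*, the *unassigned cost* and the *regret* of a center set $C$ are
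$$\operatorname{cost}(C):=\sum_if_{v_i}(C),\qquad U(C):=\sum_iu_{v_i}(C),\qquad H(C):=\sum_ih_{v_i}(C).$$

Thus $\operatorname{cost}=U+H$. Nodes with $p_i=0$ are *absent*. For the others, we put $\mu_i:=v_i/p_i$.

**Definition 2** (Unaggregated Stream)**.** An update $(i,x,a)$ adds the nonzero integer $a$ to $v_i(x)$. Updates arrive in an arbitrary order that is fixed in advance. Their absolute values sum to at most $M$, and all final masses are nonnegative. The totals are *announced* if all updates of node $i$ carry the same label from $[M]$, and the final total $p_i$ equals this label or is zero.

If all nodes are unweighted probability distributions, then the label is a common constant. In general, we regard it as part of the name of the node.

**Definition 3** (Cost Sketch)**.** A $(k,\varepsilon)$-cost sketch returns, for every center set $C$, a value in $(1\pm\varepsilon)\operatorname{cost}(C)$.

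We assume $\varepsilon\le1/2$ and $k\le\kappa$. Put $\Lambda:=\log(2nM\kappa\Delta/\varepsilon)$, and let $\tilde O$ hide factors $\Lambda^{O(1)}$. A statement holds *with good probability* if, for any prescribed constant $c$, its failure probability can be made at most $\Lambda^{-c}$ by enlarging the hidden factors. For example, a nonnegative random variable $Z$ is $\tilde O(\mathbf EZ)$ with good probability. The number of such events in each of our union bounds is at most a fixed power of $\Lambda$.

We need two tail bounds for even $t$. Let $\sigma(e)$ be $t$-wise independent uniform signs, and let $Z$ be a sum of $t$-wise independent variables with values in $[0,\theta]$. Then
$$\Pr\Big[\Big|\sum_e\sigma(e)a_e\Big|>3\sqrt t\,\|a\|_2\Big]\le3^{-t},\qquad \Pr\big[Z>3(\mathbf EZ+t\theta)\big]\le3^{-t}.\tag{1}$$
Both follow from Markov's inequality and the standard bounds $t^{t/2}\|a\|_2^t$ and $(\mathbf EZ+t\theta)^t$ on the $t$-th moments.

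**Lemma 4.** *There are random partitions $\mathcal P_0,\dots,\mathcal P_L$ of $\mathcal X$, with $L=O(\Lambda)$ and each refining the next, with the following properties. The partition $\mathcal P_0$ consists of singletons, and $\mathcal P_L=\{\mathcal X\}$. The cells of $\mathcal P_\ell$ have diameter at most $2^\ell$. Points $x,y$ are separated by $\mathcal P_\ell$ with probability at most $\alpha\mathrm D(x,y)/2^\ell$, where $\alpha=\tilde O(1)$. The hierarchy is specified by $\tilde O(1)$ bits.*

*Proof.* Take $L:=\lceil\log\Delta\rceil+1$. For a single scale, Bartal [2] gives a partition with the stated diameter and separation bounds and $\alpha=O(\log\kappa)$. In the Euclidean case, we instead use randomly shifted cubes of side $\max\{1,\lfloor2^\ell/d\rfloor\}$, for which $\alpha=O(d^{3/2})$. Intersecting each partition with all those of larger scale makes them nested and at most doubles $\alpha$.

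The shifts have short descriptions. For a general metric, a Chernoff bound gives a fixed list of $\operatorname{poly}(\kappa\Delta)$ hierarchies whose uniform distribution has the same properties with $\alpha$ doubled again. The algorithm stores an index into this list. □

Each cell $Z$ is named by a fixed representative $r(Z)\in Z$, and $Z^+$ denotes its parent. Let $\nu^\ell$ be the measure obtained from $\nu$ by moving all mass to the representatives of $\mathcal P_\ell$. For every function $\psi$ on $\mathcal X$,
$$\sum_x\nu^\ell(x)\psi(x)=\nu(\mathcal X)\,\psi(r(\mathcal X))+\sum_{\ell\le\ell'<L}\ \sum_{Z\in\mathcal P_{\ell'}}\nu(Z)\big[\psi(r(Z))-\psi(r(Z^+))\big].\tag{2}$$
If $\psi$ is $K$-Lipschitz, then the bracket has absolute value at most $K2^{\ell'+1}$.

## 3 Sketching Modulo One

Let $\|z\|_\circ$ be the distance from $z$ to the nearest integer. It satisfies the triangle inequality. All vectors in this section have $2^{O(\Lambda)}$ coordinates, and each *counter* stores the sum of a subset of the coordinates. We treat counters as exact until Section 5.

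### 3.1 Large Coordinates and Norms

**Lemma 5.** *Let $y$ be a real vector, let $b\ge1$ be an integer, and let $E$ be the sum of all but the $b$ largest values $\|y_e\|_\circ$. From $\tilde O(b)$ counters, one can compute a vector $\tilde y$ over $\mathbb R/\mathbb Z$ with $\tilde O(b)$ nonzero entries such that, with good probability, $\|\tilde y_e-y_e\|_\circ\le E/b$ for all $e$.*

*Proof.* Put $\tau:=E/b$. Each of $\Theta(\Lambda)$ independent rows hashes the coordinates pairwise independently into $100b$ buckets. For every bit position of the coordinate names, a bucket stores two counters, one for each value of the bit.

Call a row *quiet* for $e$ if the other coordinates in the bucket of $e$ have total norm at most $\tau/3$. A collision with one of the $b$ largest coordinates has probability at most $1/100$. The remaining coordinates contribute more than $\tau/3$ with probability at most $3/100$. Hence, with good probability, more than half of the rows are quiet for every $e$.

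Each bucket nominates a name by choosing, in every position, the bit whose counter has the larger norm. If $\|y_e\|_\circ>\tau$, then every quiet row nominates $e$. We may therefore set $\tilde y_e:=0$ for all names that are not nominated.

For a nominated $e$, consider the totals of its buckets, and output the one whose median circular distance to all of them is smallest. For a quiet row, this median is at most $2\tau/3$. So the output is within $2\tau/3$ of the total in some quiet row, and within $\tau$ of $y_e$. □

**Lemma 6.** *Let $Y:=\sum_e\|y_e\|_\circ$. From $\tilde O(1)$ counters, one can compute $\hat Y$ such that $Y\le\hat Y\le\tilde O(Y)$ with good probability.*

*Proof.* For each of the $O(\Lambda)$ largest rates $\rho=2^{-j}$, take $\Theta(\Lambda^2)$ samples of the coordinates, each pairwise independent with rate $\rho$. Let $\hat Y$ be the largest value of $\|\text{sum of the sample}\|_\circ/\rho$. Each such value has expectation at most $Y$, which proves the upper bound.

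Suppose $Y>0$. By the harmonic sum, there is a $q$ such that the $q$-th largest norm $z$ satisfies $qz=\Omega(Y/\Lambda)$. One of our rates lies in $(z/(8Y),\,z/(4Y)]$. For each of the $q$ largest coordinates, consider the event that it is sampled and that the other sampled coordinates have total norm at most $z/2$. By Markov's inequality, this event has probability at least $\rho/2$.

These $q$ events are disjoint, so one of them occurs with probability $\Omega(1/\Lambda)$. In that case, the sum has norm at least $z/2\ge\rho Y$. The repetitions give the lower bound. □

### 3.2 Repeated Halving

Let $\sigma_0,\dots,\sigma_{J-1}$ be independent sign functions, each $t$-wise independent. Let $S_0$ be the set of all coordinates, and put $S_{j+1}:=\{e\in S_j:\sigma_j(e)=1\}$. We choose $J=\Theta(\Lambda)$ so that $S_J=\emptyset$ with good probability. The next lemma analyzes the recursive estimator of [6] in terms of squared errors.

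**Lemma 7.** *Fix vectors $y$ and $\varphi$. For each $j<J$, let $\tilde y^j$ be a vector supported on $S_j$ such that $(S_j,\tilde y^j)$ is independent of $\sigma_j$. Put*
$$\hat y_e:=-\sum_{j<J}2^j\sigma_j(e)\,\tilde y^j_e .$$
*Except with probability $J3^{-t}$, either $S_J\ne\emptyset$ or*
$$|\langle\hat y-y,\varphi\rangle|\le3\sqrt t\,\sum_{j<J}2^j\Big(\sum_{e\in S_j}\varphi_e^2\,(\tilde y^j_e-y_e)^2\Big)^{1/2}.$$

*Proof.* If $S_q$ is the last set containing $e$ and $q<J$, then $-\sum_{j\le q}2^j\sigma_j(e)=2^q-(2^q-1)=1$. Thus, when $S_J=\emptyset$,
$$\langle\hat y-y,\varphi\rangle=\sum_j2^j\sum_{e\in S_j}\sigma_j(e)\,\varphi_e\,(y_e-\tilde y^j_e).$$
Apply (1) to each inner sum, conditioned on $(S_j,\tilde y^j)$. □

### 3.3 Recovering Probability Distributions

The *impurity* of a probability vector $x$ is $\operatorname{imp}(x):=1-\max_Zx(Z)$. Distinguishing whether the maximum is at least $1/2$ gives
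$$\operatorname{imp}(x)\le\sum_Z\|x(Z)\|_\circ\le2\operatorname{imp}(x).\tag{3}$$
The probability $1-\sum_Zx(Z)^2$ that two independent draws differ lies between the same two bounds.

**Lemma 8.** *Let $x_i$, $i\in I$, be probability vectors on a common set of cells. Let $x$ be their concatenation, with zeros for absent nodes. Let $\Phi$ be a fixed family of $2^{O(\Lambda)}$ vectors on the cells with entries in $[-1,1]$.*

*For every $b$, there is a sketch of $x$ with $\tilde O(b)$ counters, independent of $\Phi$, with the following property. Suppose that the decoder is given a number $\gamma\in(0,1/100]$, independent of the randomness of the sketch, with $\sum_i\operatorname{imp}(x_i)\le b\gamma$. Then it lists $\tilde O(b)$ nodes together with sparse real vectors $\hat x_i$. With good probability,*

1. *every unlisted $i\in I$ has $\operatorname{imp}(x_i)\le\gamma$, and*
2. *every listed $i$ lies in $I$ and satisfies $|\langle\hat x_i-x_i,\varphi\rangle|\le\sqrt{\gamma\operatorname{imp}(x_i)}+\gamma$ for all $\varphi\in\Phi$.*

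*Proof.* Add the all-ones vector to $\Phi$, and put $\beta:=\gamma/(c_0\Lambda^3)$ for a large constant $c_0$. Halve the coordinates $e=(i,Z)$ repeatedly, with $t=\Theta(\Lambda)$. By (3), with good probability $\sum_{e\in S_j}\|x_e\|_\circ\le2^{-j}\tilde O(b\gamma)$ for all $j$. Lemma 5, applied to each $S_j$ with a parameter $\tilde O(b)$, then estimates every $x_e$ with $e\in S_j$ modulo one, with error at most $\beta2^{-j}$.

*Lifting the estimates.* Let $z_e\in[-\beta,1-\beta)$ represent the estimate obtained from $S_0$. Let $y_e$ be the real number that is congruent to $x_e$ and within $\beta$ of $z_e$. Then $y_e\in[-2\beta,1)$, and so
$$y_e=x_e,\qquad\text{or}\qquad y_e=x_e-1\ \text{ and }\ x_e\ge1-2\beta .\tag{4}$$
We condition on the sketch for $S_0$. This fixes $y$ and reveals none of the signs.

For $e\in S_j$, lift the $j$-th estimate to the real number nearest to $z_e$. This number is within $\beta2^{-j}$ of $y_e$. Replace it by zero if its absolute value is at most $2\beta2^{-j}$, and call the result $\tilde y^j_e$. In both cases,
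$$|\tilde y^j_e-y_e|\le\min\{\theta_j,|y_e|\},\qquad\text{where }\theta_j:=3\beta2^{-j}.$$
Form $\hat y$ as in Lemma 7. It has $\tilde O(b)$ nonzero entries and vanishes on absent nodes.

*The error for one node.* Fix $i\in I$. By (4), the values $|y_e|$ of this node, apart from the one for its largest cell, sum to $\operatorname{imp}(x_i)$. By (1), except with probability $3^{-t}$,
$$\sum_{e=(i,Z)\in S_j}\min\{\theta_j,|y_e|\}=O\big(2^{-j}(\operatorname{imp}(x_i)+\Lambda\beta)\big).$$
The squared errors of node $i$ in $S_j$ sum to at most $\theta_j$ times this quantity. Lemma 7 and a union bound over $i$, $j$ and $\varphi$ give
$$|\langle\hat y_i-y_i,\varphi\rangle|=O\Big(\Lambda^{3/2}\sqrt{\beta(\operatorname{imp}(x_i)+\Lambda\beta)}\Big)\le\sqrt{\gamma\operatorname{imp}(x_i)}+\gamma\le0.11 .$$

*The list.* By (4), the entries of $y_i$ sum to 1 if $y_i=x_i$. Otherwise they sum to 0, and $\operatorname{imp}(x_i)\le2\beta$. We list node $i$, with $\hat x_i:=\hat y_i$, exactly if the entries of $\hat y_i$ sum to more than $1/2$. □

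## 4 Sketch for k-Median with Announced Totals

### 4.1 The Unassigned Cost

The unassigned cost depends only on the aggregated measure $T:=\sum_iv_i$. We treat it by the telescoping approach of [5].

**Lemma 9.** *For any fixed family $\mathcal Q$ of center sets, a linear sketch of $\tilde O(k+\varepsilon^{-2}\log(2|\mathcal Q|))$ bits estimates $U(C)$ within $\varepsilon U(C)$ for all $C\in\mathcal Q$, with good probability.*

*Proof.* Let $C^*$ minimize $U$ among the center sets contained in $\mathcal X$. Moving each center to its nearest location shows that $U(C^*)\le2U(C)$ for every $C$.

Draw a hierarchy. For each level $\ell$, halve its cells repeatedly, with $t=\Theta(\Lambda+\log|\mathcal Q|)$. Let $E_{\ell,j}$ be the $T$-mass of the cells in $S_j$ that contain no point of $C^*$. Lemma 4 gives $\mathbf E[2^{\ell+j}E_{\ell,j}]\le\alpha U(C^*)$. Hence, with good probability,
$$\sum_{\ell,j}2^{\ell+j}E_{\ell,j}=\tilde O(U(C^*)).$$

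Apply Lemma 5 with $b\ge k$ to the cell masses in $S_j$, scaled by $1/(8M)$ so that nothing wraps around. Each mass is then estimated within $E_{\ell,j}/b$. Only $\tilde O(b)$ cells have a nonzero estimate or meet $C^*$, and the errors of all other cells sum to at most $E_{\ell,j}$. The squared errors therefore sum to $\tilde O(E_{\ell,j}^2/b)$.

Store $T(\mathcal X)$ exactly, and insert the vectors from Lemma 7 into (2), with $\ell=0$ and $\psi=\mathrm D(\cdot,C)$. For all $C\in\mathcal Q$, the error is
$$\tilde O\big(\sqrt{t/b}\big)\sum_{\ell,j}2^{\ell+j}E_{\ell,j}=\tilde O\big(\sqrt{t/b}\big)\,U(C).$$
So $b=k+\tilde O(t/\varepsilon^2)$ suffices. □

### 4.2 Stability of the Regret

Fix a center set $C$, and write $h(\mu):=h_\mu(C)$. For $c\in C$, let $\psi_c(x):=\mathrm D(x,c)-\mathrm D(x,C)$. Then
$$h(\mu)=\min_{c\in C}\sum_x\mu(x)\psi_c(x).\tag{5}$$
Each $\psi_c$ is 2-Lipschitz. Transporting mass at total cost $w$ therefore changes $h$ by at most $2w$.

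For a probability measure $\mu$, let $\operatorname{imp}_\ell(\mu)$ be the impurity of its vector of cell masses in $\mathcal P_\ell$. Define
$$\omega_\ell(\mu):=\sum_{\ell'<\ell}2^{\ell'}\operatorname{imp}_{\ell'}(\mu).$$
Passing from $\mu$ to $\mu^\ell$ can move almost all mass by $2^\ell$, even when $\omega_\ell$ is tiny. Nevertheless, the change in regret is controlled by $\omega_\ell$.

**Lemma 10.** *For every probability measure $\mu$ and every level $\ell$,*
$$|h(\mu)-h(\mu^\ell)|\le40\,\omega_\ell(\mu)+4\sqrt{\omega_\ell(\mu)\,u_\mu(C)} .$$

*Proof.* The case $\ell=0$ is trivial. Otherwise, write $R:=2^\ell$, $\eta:=\operatorname{imp}_\ell(\mu)$, $\omega:=\omega_\ell(\mu)$ and $u:=u_\mu(C)$. The partitions are nested, so $\eta\le\operatorname{imp}_{\ell-1}(\mu)$ and hence $\eta R\le2\omega$.

The difference to be bounded is always at most $2R$. If $\eta>1/2$, this is at most $8\omega$. Assume therefore that $\eta\le1/2$, and let $Z\in\mathcal P_\ell$ have mass $1-\eta$.

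Write $\mu^\ell=(1-\eta)\delta_{r(Z)}+\eta\pi$ with a probability measure $\pi$. For $a\in Z$, put $\nu_a:=(1-\eta)\delta_a+\eta\pi$. The triangle inequality gives $|f_\pi(c)-f_\pi(a)|\le\mathrm D(a,c)$, and so
$$(1-2\eta)\,\mathrm D(a,c)\le f_{\nu_a}(c)-\eta f_\pi(a)\le\mathrm D(a,c).$$
Minimize over $c\in C$ and subtract $u_{\nu_a}(C)=(1-\eta)\mathrm D(a,C)+\eta u_\pi(C)$. This yields
$$\big|h(\nu_a)-\eta\,(f_\pi(a)-u_\pi(C))\big|\le\eta\,\mathrm D(a,C).$$
Applying this to $a$ and to $r(Z)$, which are at distance at most $R$, we obtain
$$|h(\nu_a)-h(\mu^\ell)|\le2\eta\,(R+\mathrm D(a,C)).\tag{6}$$

We now choose $a$. If $\ell'$ is the largest level that separates two points of $Z$, then their distance is at most $2^{\ell'+1}$. Consequently,
$$\sum_{x,x'\in Z}\mu(x)\mu(x')\mathrm D(x,x')\le\sum_{\ell'<\ell}2^{\ell'+1}\cdot2\operatorname{imp}_{\ell'}(\mu)=4\omega .$$
Since $\mu(Z)\ge1/2$, some $a\in Z$ satisfies $\sum_{x\in Z}\mu(x)\mathrm D(x,a)\le8\omega$. For this point, $\mathrm D(a,C)\le2(u+8\omega)$. Moreover, $\mu$ can be transported to $\nu_a$ at cost at most $8\omega+\eta R\le10\omega$. Together with (6),
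$$|h(\mu)-h(\mu^\ell)|\le20\omega+4\omega+4\eta u+32\eta\omega\le40\omega+4\eta u .$$
Combining this with the bound $2R$ completes the proof, because $\min\{4\eta u,2R\}\le\sqrt{8\eta Ru}\le4\sqrt{\omega u}$. □

### 4.3 Estimating the Regret

We first approximate the vector of all individual regrets in the Euclidean norm.

**Lemma 11.** *Fix a set $I$ of nodes with announced totals and a center set $C$, and let $F:=\sum_{i\in I}f_{v_i}(C)$. A linear sketch with $\tilde O(b)$ counters, which does not depend on $C$, yields a vector $\tilde h$ with $\tilde O(b)$ nonzero entries. With good probability, it is supported on $I$ and*
$$\sum_{i\in I}\big(\tilde h_i-h_{v_i}(C)\big)^2=\tilde O(F^2/b).$$

*Proof.* We sketch the nodes separately for each value of $\lfloor\log p_i\rfloor$. Both $f$ and $h$ scale linearly with the total, and the totals within a class differ by a factor of at most 2. It is thus enough to prove the statement for the normalized nodes $\mu_i$. An update $(i,x,a)$ adds $a/p_i$ to $\mu_i(x)$. Sorting into classes and normalizing are the only steps that use the announced totals.

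*The sketch.* Draw a hierarchy, and let $x_i^\ell$ be the vector of cell masses of $\mu_i$ in $\mathcal P_\ell$. For every $\ell<L$, maintain the sketches of Lemmas 6 and 8 for the concatenation of these vectors. For the analysis, let $\Phi$ contain two kinds of vectors: the brackets in (2) for the functions $\psi_c$, divided by $2^{\ell+2}$, and the indicators of all cells of coarser levels.

Put $w_i:=\omega_L(\mu_i)$. Two independent draws from $\mu_i$ have expected distance at most $2f_{\mu_i}(C)$. By Lemma 4 and the remark after (3), $\mathbf Ew_i\le2\alpha Lf_{\mu_i}(C)$. Let $B:=\sum_\ell2^\ell\hat Y_\ell$, where $\hat Y_\ell$ is the estimate from Lemma 6. By (3), with good probability
$$\sum_iw_i\le B\le\tilde O(F).$$
If $B=0$, then all nodes are point masses, and we return zero. Otherwise put $\Gamma:=B/b$ and $\gamma_\ell:=\Gamma/2^\ell$. Decode every level with $\gamma_\ell\le1/100$ by Lemma 8, and let the other levels list nothing.

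*The estimate.* Let $\ell_i$ be the smallest level that lists node $i$. If there is none, set $\ell_i:=L$ and $\tilde h_i:=0=h(\mu_i^L)$. Every level $\ell<\ell_i$ satisfies $2^\ell\operatorname{imp}_\ell(\mu_i)\le100\Gamma$, whether it was decoded or not. Therefore
$$\omega_{\ell_i}(\mu_i)\le\min\{w_i,\,100L\Gamma\}.\tag{7}$$

Suppose that $\ell_i<\ell<L$ and that level $\ell$ does not list $i$. Then one cell of $\mathcal P_\ell$ has mass at least $1-\gamma_\ell\ge0.99$. The vector $\hat x_i^{\ell_i}$ estimates the mass of every cell of $\mathcal P_\ell$ within $0.11$, so it identifies this cell. We let $\hat x_i^\ell$ be the corresponding unit vector, which has $\ell_1$-error at most $2\gamma_\ell$.

We now have estimates for all levels $\ell_i\le\ell<L$. Insert them into (2) and (5), and call the result $\tilde h_i$. Then
$$|\tilde h_i-h(\mu_i^{\ell_i})|\le\sum_{\ell_i\le\ell<L}2^{\ell+2}\Big(\sqrt{\gamma_\ell\operatorname{imp}_\ell(\mu_i)}+2\gamma_\ell\Big)\le8L\big(\sqrt{\Gamma w_i}+\Gamma\big).$$

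*The total error.* The last error occurs only for the $\tilde O(b)$ listed nodes. Its squares sum to $\tilde O(\Gamma B+b\Gamma^2)=\tilde O(\Gamma B)$. By Lemma 10 and (7),
$$\sum_i\big(h(\mu_i)-h(\mu_i^{\ell_i})\big)^2\le\tilde O(\Gamma)\sum_i\big(w_i+u_{\mu_i}(C)\big)\le\tilde O\big(\Gamma(B+F)\big).$$
Both sums are $\tilde O(F^2/b)$. □

**Lemma 12.** *If the totals are announced, there is a linear sketch with $\tilde O(\varepsilon^{-2})$ counters that, for each fixed center set $C$, estimates $H(C)$ within $\varepsilon\operatorname{cost}(C)$ with good probability.*

*Proof.* Halve the node names repeatedly, with $t=\Theta(\Lambda)$. For each $S_j$, maintain an independent sketch from Lemma 11, and discard any estimates outside $S_j$. Let $F_j:=\sum_{i\in S_j}f_{v_i}(C)$, so that $\mathbf E[2^jF_j]=\operatorname{cost}(C)$. Apply Lemma 7 to $y_i:=h_{v_i}(C)$ and the all-ones vector. With good probability, the error is
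$$\tilde O(1)\sum_j2^jF_j/\sqrt b=\tilde O\big(\operatorname{cost}(C)/\sqrt b\big).$$
So $b=\tilde O(\varepsilon^{-2})$ suffices. □

## 5 The Streaming Algorithm

**Theorem 13.** *There is a one-pass algorithm for unaggregated streams with insertions, deletions and announced totals that computes a $(k,\varepsilon)$-cost sketch with probability at least $0.99$. The sketch is linear and uses $\tilde O(k/\varepsilon^2)$ bits. An update takes time $\tilde O(k)$, and a query takes time $\operatorname{poly}(k,1/\varepsilon,\Lambda)$.*

*In the Euclidean case, the guarantee holds for all sets of at most $k$ centers in $\mathbb R^d$, with $\Lambda=O(d\log(2dnM\Delta/\varepsilon))$.*

*Proof.* Run the sketch of Lemma 9 for the family of all center sets, of which there are at most $\kappa^k$. Also run $\Theta(k\Lambda)$ independent copies of the sketch of Lemma 12. For a query $C$, add the estimate of $U(C)$ to the median of the estimates of $H(C)$. By a Chernoff bound and a union bound, all answers are within $2\varepsilon\operatorname{cost}(C)$ with the required probability. We rescale $\varepsilon$ at the end.

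There are $\tilde O(k/\varepsilon^2)$ counters, and an update touches $\tilde O(k)$ of them. The hash functions and hierarchies need $\tilde O(k)$ bits and evaluation time in total. All decoded vectors are sparse, which gives the query time.

*Precision.* Replace $1/p_i$ by its nearest multiple of $2^{-c_1\Lambda}$ for a large constant $c_1$. The sketch stays exactly linear, and each counter has $O(\Lambda)$ bits. Every sketched vector changes by at most $M2^{-c_1\Lambda}$ in the $\ell_1$-norm.

Each norm to which we apply Lemma 6 is either zero or at least $1/M$. We replace estimates below $1/(2M)$ by zero and double the others, which restores the guarantee of that lemma. If $B>0$, then $B\ge1/M$. So all tolerances $\beta2^{-j}$ in Lemma 8 are at least $2^{-O(\Lambda)}$, and they absorb the perturbation when $c_1$ is large.

*Centers in $\mathbb R^d$.* Fix $x_0\in\mathcal X$. Let $\mathcal C$ be the grid of spacing $1/\lceil dM/\varepsilon\rceil$, restricted to the ball of radius $3\Delta/\varepsilon$ around $x_0$.

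If $\mathrm D(x_0,C)\ge\Delta/\varepsilon$, then $\operatorname{cost}(C)\in(1\pm\varepsilon)\,T(\mathcal X)\,\mathrm D(x_0,C)$, which we can compute. Otherwise, centers farther than $2\Delta/\varepsilon$ from $x_0$ serve no node and can be dropped. Rounding the remaining centers to $\mathcal C$ changes the cost by at most $\varepsilon$. This is sufficient if every center set has cost at least 1.

If some center set has cost below 1, then no center serves two distinct locations. All nodes are then point masses on at most $k$ locations. In this case, the sketch for $\ell=j=0$ in Lemma 9 recovers $T$ exactly, and we can answer all queries exactly. The decoder recognizes this case by checking that the recovered support has at most $k$ points and has estimated cost zero. □

The space bound cannot be improved by more than polylogarithmic factors, even without uncertainty. The argument is a counting analogue of the coreset lower bound in [7].

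**Theorem 14.** *For every $k$ and every sufficiently small $\varepsilon$, there is a metric with $O(k/\varepsilon^2)$ points in which any $(k,\varepsilon)$-cost sketch with success probability $2/3$ needs $\Omega(k/\varepsilon^2)$ bits. This holds even for sets of certain points of unit weight.*

*Proof.* Let $t$ be the largest power of two below $1/(256\varepsilon^2)$, and let $A$ be a $t\times t$ Hadamard matrix. The metric has $k$ blocks. Each block has $t$ data points $x\in[t]$ and one candidate center $a$ for each row of $A$ or of $-A$. Within a block, $\mathrm D(x,a):=(3-a_x)/2$. All other distances are 2. Since all distances lie in $\{1,2\}$, this is a metric.

By greedy packing, there are $2^{\Omega(kt)}$ sets of $kt/2$ data points whose pairwise symmetric differences have size at least $kt/4$. Take two of them, and let $z_j$ be the difference of their indicator vectors in block $j$. Since $\|Az_j\|_2^2=t\|z_j\|_2^2$, some center $a$ of this block satisfies $\langle a,z_j\rangle\ge\|z_j\|_2\ge\|z_j\|_1/\sqrt t$.

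Open these $k$ centers. The two costs are at most $kt$ and differ by at least $k\sqrt t/8>2\varepsilon kt$. Hence no sketch is correct for both sets. Fixing the randomness so that two thirds of the sets are sketched correctly proves the claim. □

## 6 Streams without Announced Totals

### 6.1 The Medoid Constant

**Definition 15.** The *medoid constant* $\lambda(X)$ is the least $\lambda\ge1$ such that every nonzero, finitely supported measure $\nu$ on $X$ has a support point $y$ with $f_\nu(y)\le\lambda f_\nu(c)$ for all $c\in X$.

We include the following elementary facts for completeness and do not claim them as new.

**Lemma 16.** *Every metric space has $\lambda\le2$. Moreover, $\lambda(\mathbb R)=1$, $\sup_d\lambda(\ell_2^d)=\sqrt2$ and $\sup_d\lambda(\ell_1^d)=2$.*

*Proof.* The support point nearest to $c$ gives $\lambda\le2$. On the line, some support point is a median. For the uniform measure on the $d$ unit vectors, the ratio is $2(d-1)/d$ in $\ell_1^d$, against the origin, and $\sqrt{2(d-1)/d}$ in $\ell_2^d$, against the mean.

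For the Euclidean upper bound, place a 1-median of $\nu$ at the origin. We may assume that it is not a support point. Put $N:=\sum_x\nu(x)/\|x\|$, and draw $x,y$ independently with probabilities $\nu(x)/(N\|x\|)$. Optimality of the origin gives $\mathbf Ex=0$. By the Cauchy–Schwarz inequality,
$$\mathbf Ef_\nu(y)=N\,\mathbf E\big[\|x\|\,\|x-y\|\big]\le\sqrt2\,N\,\mathbf E\|x\|^2=\sqrt2\,f_\nu(0).\qquad□$$

### 6.2 A Two-Pass Algorithm

**Theorem 17.** *For insertion-only unaggregated streams without announced totals, two passes and $\operatorname{poly}(k,1/\varepsilon,\Lambda)$ bits suffice to find a $(\lambda(X)+\varepsilon)$-approximate center set with probability at least $0.99$.*

*Proof.* Write $\lambda:=\lambda(X)$, $f_i:=f_{v_i}$, $u_i:=u_{v_i}$ and $m_i:=\min_{c\in\mathcal C}f_i(c)$. Moving all mass of $v_i$ to its nearest centers in $C$ changes each $f_i(c)$ by at most $u_i(C)$. Definition 15, applied to the moved measure, gives
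$$f_i(C)\le\lambda m_i+(\lambda+1)u_i(C).$$
With $z_+:=\max\{z,0\}$, define
$$g_i(C):=\big(f_i(C)-\lambda m_i\big)_+,\qquad g_i^-(C):=\big((1-\varepsilon)f_i(C)-(1+\varepsilon)\lambda m_i\big)_+ .$$
The ratios $\theta_i:=g_i/u_i$ and $\theta_i^-:=g_i^-/u_i$, with $0/0:=0$, then lie in $[0,3]$. Furthermore,
$$\sum_ig_i(C)=\sum_{\text{updates }(i,x,a)}a\,\mathrm D(x,C)\,\theta_i(C),\tag{8}$$
and likewise for $g^-$ and $\theta^-$.

*First pass.* We retain a weighted sample of the updates that preserves the right side of (8) within $O(\varepsilon)U(C)$, for all $C$ and for each of the multipliers $1$, $\theta$ and $\theta^-$. We use sensitivity sampling [22], which does not need to know the multipliers.

Consider a stored weighted set of updates, with unassigned cost $U'$ and an optimal center set $A$ for $U'$. If $x$ lies in a cluster of $A$ of weight $P$, then the triangle inequality gives
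$$\mathrm D(x,C)\le\big(\mathrm D(x,A)/U'(A)+2/P\big)\,U'(C).$$
The weighted sum of these coefficients is at most $2k+1$. Sample $O(k^3\Lambda/\xi^2)$ updates proportionally to weight times coefficient, and reweight them. By Hoeffding's inequality, all three sums are preserved within $\xi U'(C)$ for every $C$, except with probability $2^{-\Omega(\Lambda)}$. Merge-and-reduce [3, 16] has depth $O(\Lambda)$, so $\xi=\Theta(\varepsilon/\Lambda)$ gives the required sample.

*Second pass.* For each node that owns a retained update, run the same procedure on the updates of that node alone. This approximates all values $u_i(C)$, including $f_i(c)=u_i(\{c\})$. After adjusting the accuracy and scaling, we have estimates
$$\hat f_i\in[(1-\varepsilon)f_i,\,f_i],\qquad\hat m_i\in[m_i,\,(1+\varepsilon)m_i],\qquad\hat u_i\in[u_i,\,(1+\varepsilon)u_i].$$
Thus $\hat\theta_i:=(\hat f_i-\lambda\hat m_i)_+/\hat u_i$ lies between $\theta_i^-/(1+\varepsilon)$ and $\theta_i$. Let $\hat G(C)$ be the sampled version of (8) with multipliers $\hat\theta_i$. Then
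$$\sum_ig_i^-(C)-O(\varepsilon)\operatorname{cost}(C)\le\hat G(C)\le\sum_ig_i(C)+O(\varepsilon)\operatorname{cost}(C).$$

We output a minimizer $\hat C$ of $\hat G$. Let $C^*$ be an optimal center set. Since $g_i(C^*)\le\lambda(f_i(C^*)-m_i)$, we get
$$(1-O(\varepsilon))\operatorname{cost}(\hat C)-(1+\varepsilon)\lambda\sum_im_i\le\hat G(\hat C)\le\hat G(C^*)\le(\lambda+O(\varepsilon))\operatorname{cost}(C^*)-\lambda\sum_im_i .$$
The theorem follows from $\sum_im_i\le\operatorname{cost}(C^*)$, after rescaling $\varepsilon$. In the Euclidean case, the set $\mathcal C$ from the proof of Theorem 13 contains a $(1+\varepsilon)$-approximate solution, so the result also holds for centers in $\mathbb R^d$. □

### 6.3 Lower Bounds

We use two communication bounds. In $s$-party disjointness, the players hold subsets of $[n]$ that are either pairwise disjoint, or disjoint except for one element common to all. For fixed $s\ge2$, deciding which case holds with small constant error needs at least $c_sn$ bits on a blackboard, where $c_s>0$ [1]. In the index problem, Alice has $n$ bits and sends one message to Bob, who must output a bit of his choice with probability $2/3$. This needs $\Omega(n)$ bits [20].

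**Theorem 18.** *Consider insertion-only unaggregated streams without announced totals, algorithms with success probability $2/3$, and a fixed $\varepsilon>0$.*

1. *Approximating the optimal cost within any factor in $q$ passes needs $\Omega(n/q)$ bits, even for $k=2$ on the line.*
2. *For every normed space $X$, there are a constant $k$ and fixed finite sets $\mathcal X\subseteq\mathcal C\subseteq X$ for which finding a $(\lambda(X)-\varepsilon)$-approximate center set in $q$ passes needs $\Omega(n/q)$ bits.*
3. *Finding a $(2-\varepsilon)$-approximate center set in one pass needs $\Omega(n)$ bits, even for $k=2$ on the line.*

*Proof.* (1) For each element $i$ of her set, Alice adds unit mass at 0 to node $i$. Bob does the same at 1. The optimal cost is the size of the intersection.

(2) Write $\lambda:=\lambda(X)$. We may assume $\lambda-\varepsilon\ge1$. Choose a measure $\nu$ with support $x_1,\dots,x_s$ and a point $c$ such that
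$$\min_jf_\nu(x_j)>(\lambda-\varepsilon/2)\,m,\qquad\text{where }m:=f_\nu(c).$$
By continuity and scaling, we may take the masses to be integers and, in the Euclidean case, the support points to be grid points. Place two translates of this configuration far apart. On each of the $2s$ support points, put a separate node of large constant mass $Q$. Set $k:=2s+1$.

Given an instance of $s$-party disjointness, assign every element of $[n]$ to one of the two translates, using public randomness. For each element $i$ of their set, player $j$ adds mass $\nu(x_j)$ to node $i$ at the copy of $x_j$ in the translate of $i$.

Suppose that there is a common element $i^*$. Its node is a copy of $\nu$, and all other nodes are point masses. The optimal cost is therefore at most $m$. A solution of cost at most $(\lambda-\varepsilon)m$ has a center within $2m/Q$ of each of the $2s$ support points. For large $Q$, these centers are distinct, and each of them would cost node $i^*$ more than $(\lambda-\varepsilon)m$. So the one remaining center serves $i^*$, and its position reveals the translate of $i^*$.

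The players simulate $R$ independent runs, with independent assignments to the translates. Call an element a *candidate* if its translate agrees with the revealed one in at least $0.6R$ runs. A common element is a candidate with probability $1-2^{-\Omega(R)}$. With probability $1-o(1)$, each of the $2^R$ assignment patterns occurs at most $2n2^{-R}$ times. In that case, there are at most $2^{-\Omega(R)}n$ candidates, whatever the runs reveal.

The players now announce which candidates they hold, and this decides the instance. For a large constant $R$, the announcement takes at most $c_sn/2$ bits. Hence the $Rqs$ memory states exchanged in the simulation contain at least $c_sn/2$ bits.

(3) Alice holds $z\in\{-1,1\}^n$. She creates a node of mass $Q>2/\varepsilon$ at 0, and adds unit mass at 0 to node $(i,z_i)$ for every $i$. Bob wants $z_i$. For both signs $\sigma$, he adds unit mass at location $\sigma$ to node $(i,\sigma)$.

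Node $(i,z_i)$ costs at least 1 in every solution, and the centers $\{0,-z_i\}$ have total cost 1. A solution of cost at most $2-\varepsilon$ thus has one center within $2/Q$ of 0 and another within $1-\varepsilon$ of $-z_i$. The center of larger absolute value has sign $-z_i$. □

## 7 Applications

**Finding Centers.** Enumerating the center sets and querying the sketch of Theorem 13 gives a one-pass $(1+\varepsilon)$-approximation for the assigned probabilistic $k$-median problem. Only $\tilde O(k/\varepsilon^2)$ bits are kept during the stream. The enumeration makes up to $\kappa^k$ queries, and we make no claim of polynomial running time for this step.

**Distributed Sources.** The sketch is linear. Suppose that the reports about each entity are scattered over several sites that share randomness and know the totals. Each site sends a single message of $\tilde O(k/\varepsilon^2)$ bits, and the sum of the messages is a cost sketch for the combined data. No distribution is ever assembled in one place.

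**Nodes That Arrive in One Piece.** In the model of [21], totals need not be announced. While a node is being read, we compress it to a 1-median coreset of $\tilde O(\varepsilon^{-2})$ points [12, 16]. We then round its weights, compute its total and pass it to our sketch. Thus space $\tilde O(k/\varepsilon^2)$ also suffices in that model, including for weighted nodes and for total probabilities below 1.
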